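# OPTIMAL ROUTING TO ORBIT QUEUES: WHEN JOINING THE SHORTEST ORBIT IS BEST, AND WHEN IT IS NOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether *join the shortest orbit queue* (JSOQ) is an optimal routing policy. A service station receives a *smart* Poisson stream and $K$ *dedicated* Poisson streams of equal rate. Blocked jobs wait in $K$ identical orbits with exponential retrials at a constant rate, and a controller selects the orbit of each blocked smart job. For a station that holds one job, we prove that JSOQ is optimal for every $K$, every load and every service time distribution. Under a suitable coupling, each departure occurs no later, and leaves no more jobs behind, than under any other policy. Without dedicated traffic, JSOQ minimizes the number of jobs pathwise, for arbitrary arrival epochs and service times. The conclusion changes when an exponential station has a second server or a waiting place. With three or more orbits, JSOQ then fails to minimize the long-run mean number of jobs in light traffic. With two orbits and no dedicated traffic, it remains optimal.

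## 1 Introduction

This work concerns the control of the *generalized join the shortest orbit queue* system of Dimitriou [6]. In that system a single server has no waiting room, and blocked jobs wait in orbit queues, from which they retry. A blocked dedicated job goes to its own orbit, and a blocked smart job goes to the shortest one. The routing rule is taken as given in [5, 6]. We ask whether it is the right rule.

We consider any number of identical orbits with equal dedicated arrival rates. For ordinary parallel exponential queues, symmetry would make the answer classical. Orbits, however, compete for one station. A job sent to an empty orbit creates a new source of retrials, which slows down every other orbit, including the longest. It turns out that this cost is always worth paying if the station holds one job, but not always if it holds more.

### 1.1 Related work

The optimality of joining the shortest of several identical queues goes back to Winston [17] and Weber [15]; see also [7]. Whitt [16] showed that it can fail for general service times. Finite buffers and state-dependent service rates were treated in [14], and heterogeneous servers in [8]. Akgun, Righter and Wolff [1] considered a mixture of dedicated and flexible arrivals. The closest work is that of Menich and Serfozo [13], who allow dedicated streams and dependent service rates, under monotonicity conditions on the rates.

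The standard method in this literature compares queue length vectors at equal times by weak submajorization. That comparison is false for three orbits (Remark 1).

For retrial systems with several orbits, attention has centred on stability and on the stationary distribution; see [2, 3, 4] for dedicated traffic. JSOQ was introduced in [5], where the symmetric two-orbit model was solved by the compensation method. Dedicated streams were added in [6], which obtains tail asymptotics and suggests, from simulations, that the rule is asymptotically optimal in heavy traffic. Monotonicity results for a single orbit appear in [11]. We know of no earlier result on the exact optimality of routing among orbits.

### 1.2 Contribution

**Fundamental contribution.** Let $b$ be the capacity of the station. For $K$ identical orbits we prove the following.

1. If $b=1$ and the streams are Poisson, with equal dedicated rates, JSOQ is optimal for every $K$, load and service time distribution (Theorem 4.1).
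2. If $b=1$ and all jobs are smart, JSOQ is pathwise optimal for arbitrary arrival epochs and service times, even against policies that know them in advance (Theorem 4.2).
3. If $b\ge2$, service is exponential and all jobs are smart and Poisson, JSOQ is optimal for $K=2$ (Theorem 4.3).
4. If $b\ge2$, service is exponential and $K\ge3$, JSOQ is not optimal in light Poisson traffic with a positive smart rate (Theorem 4.4).

Thus, in the Markovian model with smart traffic only, *JSOQ is optimal at every load if and only if $b=1$ or $K=2$*. The new tool is a delayed coupling. We compare the competing system with a *shadow* of the JSOQ system, which is credited with retrial attempts that it has not yet made.

**Application oriented contribution.** In the relay networks that motivate [6], the orbits are relays and the station is the destination. For identical relays and a destination that handles one packet at a time, choosing the least loaded relay cannot be improved upon. Giving that choice to a larger share of the traffic never hurts. With three relays, a second channel or a buffer at the destination can make a loaded relay preferable to an empty one.

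Section 2 describes the model and Section 3 gives its stability condition for $b=1$. The main results are stated in Section 4 and proved in Section 5. Section 6 contains an explicit example.

## 2 System model

The station has $c$ servers and holds at most $b\ge c$ jobs. If $b=1$, the service times $S_1,S_2,\dots$, listed in the order in which services start, are independent copies of a positive random variable $S$. If $b\ge2$, they are exponential with rate $\mu$, and we write $\mu_k=\mu\min(k,c)$.

There are $K\ge2$ orbits of infinite capacity. Smart jobs arrive in a Poisson stream of rate $\lambda_0\ge0$. Each orbit has a dedicated Poisson stream of rate $\lambda_+\ge0$, and $\lambda=\lambda_0+K\lambda_+>0$. An arriving job enters the station unless it is full. A blocked dedicated job joins its own orbit.

Each orbit makes *attempts* at the points of a Poisson process of rate $\alpha$. An attempt moves one job into the station if the orbit is nonempty and the station is not full. All these inputs are independent. The case $K=2$, $b=1$ with exponential service is the symmetric model of [6].

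A *policy* selects the orbit of each blocked smart job, using the observed history and independent randomization. When $b=1$ we also allow it to cancel attempts as they occur. JSOQ selects a shortest orbit, breaks ties uniformly and cancels nothing. Quantities under JSOQ carry an asterisk.

Let $N_j(t)$ be the length of orbit $j$ and $C(t)$ the number of jobs in the station. Put
$$Q(t)=N_1(t)+\dots+N_K(t)+C(t).$$
Let $D_n$ be the $n$th departure epoch and $Q_n=Q(D_n)$. The *long-run mean* of a policy is $\limsup_{t\to\infty}t^{-1}\int_0^t\mathbb EQ(s)\,ds$, starting from the empty system.

For $x\in\mathbb N_0^K$ we write $|x|=\sum_jx_j$. The unit vectors are $e_j$, and inequalities and positive parts of vectors are taken coordinatewise.

## 3 On the stability condition

Our comparisons do not require stability. The following routine criterion is needed only to speak of stationary distributions. It agrees with the condition in [5] for two orbits and exponential service.

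**Lemma 1.** *Let $b=1$ and $\mathbb ES^2<\infty$. Under JSOQ, the chain of orbit lengths at departure epochs is positive recurrent if and only if*
$$\rho:=\frac{\lambda(\lambda+K\alpha)\,\mathbb ES}{K\alpha}<1 .$$
*In that case $Q^*(t)$ converges in distribution to a random variable $Q^*(\infty)$.*

*Proof.* See Appendix A. ∎

## 4 Main results

### 4.1 A station that holds one job

**Theorem 4.1.** *Let $b=1$, and fix any policy. Start this policy and JSOQ with an idle server and the same orbit lengths. The two systems can be constructed on one probability space so that, almost surely,*
$$D_n^*\le D_n\quad\text{and}\quad Q_n^*\le Q_n\qquad\text{for all }n\ge1. \tag{4.1}$$

*Proof.* See Section 5.1. ∎

**Corollary 1.** *In the setting of Theorem 4.1 the following hold.*

1. *$\mathbb EQ^*(t)\le\mathbb EQ(t)$ for every $t\ge0$.*
2. *For every $t\ge0$ and $m\in\mathbb N_0$,*
$$\int_0^t\mathbb P(Q^*(s)>m)\,ds\le\int_0^t\mathbb P(Q(s)>m)\,ds+\frac{m+1}{\lambda}.$$
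3. *If $\mathbb ES^2<\infty$ and $\rho<1$, then $Q^*(\infty)$ is stochastically no larger than any limit of the time-averaged distribution of $Q$. Moreover, $Q^*(\infty)$ is stochastically nonincreasing in $\alpha$, and in $\lambda_0/\lambda$ for fixed $\lambda$.*

*Proof.* The mean number of arrivals in $[0,t]$ is $\lambda t$ under every policy, so (4.1) gives assertion 1.

The number of arrivals in $[0,t]$ that find at most $m$ jobs has mean $\lambda\int_0^t\mathbb P(Q(s)\le m)\,ds$. By level crossing, this number equals the number of departures in $[0,t]$ that leave at most $m$ jobs, plus $\min(Q(t),m+1)-\min(Q(0),m+1)$. By (4.1), JSOQ has at least as many such departures. This proves assertion 2.

Dividing by $t$ gives the first part of assertion 3. JSOQ with a smaller retrial rate is reproduced by a policy that cancels attempts at random. JSOQ with a smaller smart share is reproduced by a policy that sends a random fraction of the smart jobs to uniformly chosen orbits. This gives the second part. ∎

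Without dedicated traffic, the comparison holds at every instant and needs no assumption on the arrival process.

**Theorem 4.2.** *Let $b=1$ and let all jobs be smart. Fix arbitrary arrival epochs, finitely many in each bounded interval and possibly with batches. Fix arbitrary positive service times $S_1,S_2,\dots$, and any policy, which may know both sequences. Start this policy and JSOQ with an idle server and the same orbit lengths. The two systems can be coupled so that, almost surely,*
$$Q^*(t)\le Q(t)\qquad\text{for all }t\ge0 .$$

*Proof.* See Section 5.2. ∎

By conditioning, Theorem 4.2 covers any random arrival and service sequences that are independent of the attempts.

**Remark 1.** Take $K=3$, $b=1$, exponential service and no arrivals. Start with an idle server and orbit vector $(4,1,1)$ or $(4,2,0)$. If $U$ orbits are initially nonempty, the longest orbit has lost a job by time $t$ with probability
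$$\alpha t-\tfrac12U\alpha^2t^2+O(t^3).$$
This is *smaller* for the more balanced vector. Hence no coupling preserves weak submajorization of the orbit vectors at equal times.

### 4.2 Larger stations

**Theorem 4.3.** *Let $b\ge2$, $K=2$ and $\lambda_+=0$. For every policy, every common initial state and every $t\ge0$, the variable $Q^*(t)$ is stochastically no larger than $Q(t)$.*

*Proof.* See Section 5.3. ∎

**Theorem 4.4.** *Let $b\ge2$, $K\ge3$, $1\le c\le b$ and $\alpha,\mu>0$. There exist $n$ and $\bar\lambda>0$ such that, whenever $\lambda_0>0$ and $\lambda<\bar\lambda$, the following policy has a strictly smaller long-run mean than JSOQ.*

*Follow JSOQ, with one exception in each busy period of the system: the first smart job that is blocked while the orbit vector is $(n,1,0,\dots,0)$ joins orbit 2.*

*Proof.* See Section 5.4. ∎

Corollary 1 and Theorems 4.3 and 4.4 together give the classification.

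**Corollary 2.** *Let service be exponential and $\lambda_+=0$, and fix $K,b,c,\alpha,\mu$. Then JSOQ minimizes the long-run mean for every $\lambda$ if and only if $b=1$ or $K=2$.*

## 5 Proofs of main results

### 5.1 Proof of Theorem 4.1

For $x\in\mathbb N_0^K$ and $m\in\mathbb N_0$ put
$$G_m(x)=\sum_j(x_j-m)^+ .$$
Write $x\preceq y$ if $G_m(x)\le G_m(y)$ for all $m$. This is weak submajorization [12]. It is transitive and is implied by $x\le y$.

Given $z$ and $y$, let $\sigma$ be the permutation that sends the index of the $i$th largest coordinate of $z$ to that of the $i$th largest coordinate of $y$, for each $i$. Ties are resolved by index. The first lemma is classical.

**Lemma 2.** *Let $z\preceq y$. For every $j$:*

1. *$z+e_j\preceq y+e_{\sigma(j)}$;*
2. *$(z-e_j)^+\preceq(y-e_{\sigma(j)})^+$;*
3. *if $|z|=|y|$ and $y_{\sigma(j)}>0$, then $z_j>0$.*

*Proof.* See Appendix B. ∎

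The next lemma is the key step. It allows a routing decision based on $x$ to be applied to any smaller vector $z$.

**Lemma 3.** *Suppose that $z\le x$, $z\preceq y$ and $|x|<|y|$. If $x_i=\min_jx_j$, then $z+e_i\preceq y$.*

*Proof.* Adding $e_i$ to $z$ changes $G_m$ only if $m\le z_i$. In that case $m\le\min_jx_j$, so
$$G_m(z+e_i)\le G_m(x)+1=|x|-Km+1\le|y|-Km\le G_m(y).\qquad∎$$

**The shadow.** Call the system under the given policy the *competitor*. Let $y$ be its orbit vector and $x$ that of the JSOQ system. Both systems will read one sequence of attempts, with independent labels uniform on $\{1,\dots,K\}$, but at different moments.

An attempt is *pending* if the competitor has read it and the JSOQ system has not. Let $\pi_j$ be the number of pending attempts with label $j$, and define the *shadow*
$$z=(x-\pi)^+ .$$
The JSOQ system interprets label $j$ as orbit $j$. The competitor interprets it as orbit $\sigma(j)$, where $\sigma$ is computed from the current $z$ and $y$. Labels of dedicated jobs are treated in the same way.

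**Lemma 4.** *Each of the following moves preserves $z\preceq y$.*

- **(M1)** *The competitor reads a new attempt, which it may cancel.*
- **(M2)** *The JSOQ system reads a pending attempt.*
- **(M3)** *A dedicated job joins the orbits of both systems.*
- **(M4)** *The vector $y$ is replaced by some $y'\ge y$. At the same time, either $x$ is unchanged, or $|x|<|y'|$ and one job joins a shortest orbit of $x$.*

*Proof.* In (M1), $z$ becomes $(z-e_j)^+$, while $y$ becomes $(y-e_{\sigma(j)})^+$ or is unchanged. Lemma 2 applies. In (M2), $z$ does not change.

When a job joins orbit $j$ of $x$, the new shadow is at most $z+e_j$. Hence (M3) follows from Lemma 2, and (M4) follows from Lemma 3 applied to $y'$. ∎

**The inputs.** By the lack of memory of Poisson processes, busy and idle periods can be generated separately. Attempts made during a service have no effect and are omitted.

For the $n$th service, both systems use the same duration $S_n$. They also use the same marked Poisson process of blocked arrivals, timed from the start of that service. Each of these arrivals is smart with probability $\lambda_0/\lambda$, and is otherwise dedicated with a uniform label.

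For the idle periods, both systems use one sequence of independent *items*. Each item has an exponential duration with rate $\lambda+K\alpha$. Independently of its duration, it is a *fresh arrival* with probability $\lambda/(\lambda+K\alpha)$, and is otherwise an attempt with a uniform label. An idle system reads its unread items in order, spending the duration of each, until one starts a service. Pending items are defined like pending attempts.

In either system, the number of jobs in orbit is
$$\text{initial number}+\text{blocked arrivals}+\text{fresh arrivals read}-\text{services started}.$$
Consequently, if the two systems have started equally many services and handled the same blocked arrivals, then
$$|y|-|x|=\text{number of pending fresh arrivals}\ \ge0 . \tag{5.1}$$

**The induction.** Suppose that both systems have completed $n-1$ services, that the JSOQ system has read no more items than the competitor, and that $z\preceq y$. This holds for $n=1$. We advance in three steps.

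*Step 1.* The competitor reads items until its $n$th service starts. These items become pending, and $z\preceq y$ is preserved by (M1).

*Step 2.* The JSOQ system reads pending items in order until its $n$th service starts. We claim that it does not run out of them.

Suppose that no pending item before the last one starts a service. All those items are then attempts at empty orbits of $x$. Thus, just before the competitor read the last item, we had $z=x$, and also $|x|=|y|$ by (5.1).

If the last item is a fresh arrival, it starts a service. Otherwise it is an attempt with label $j$ that succeeded for the competitor, so $y_{\sigma(j)}>0$. Assertion 3 of Lemma 2 gives $x_j>0$, and the claim follows. By (M2), $z\preceq y$ still holds.

*Step 3.* Both systems handle the blocked arrivals of the $n$th service, one at a time. A dedicated arrival is a move (M3). At a smart arrival we have $|x|\le|y|$ by (5.1), and the competitor adds one job to $y$. This is a move (M4), whichever orbit the competitor selects.

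This completes the induction. Each permutation $\sigma$ is determined by randomness revealed before the label to which it is applied. The relabelled variable is therefore uniform and independent of the past, so the competitor has the correct law. The JSOQ system uses the original inputs and also has the correct law.

Finally, $D_n$ equals $S_1+\dots+S_n$ plus the total duration of the items read before the $n$th service. Since the JSOQ system has read no more items, $D_n^*\le D_n$. At the end of Step 3, (5.1) gives $Q_n^*\le Q_n$. ∎

### 5.2 Proof of Theorem 4.2

The two systems now share their arrival epochs in real time. Let $\tau_1<\tau_2<\cdots$ be a Poisson process of rate $K\alpha$, with independent uniform labels. Each system reads attempt $l$ when its own accumulated idle time first reaches $\tau_l$. Labels are interpreted as in Section 5.1.

Simultaneous events are handled in this order: departures, the competitor's attempt, the JSOQ system's attempt, and then arrivals one at a time.

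Let $s^*$ and $s$ be the numbers of services started. We show by induction over event times that

- $s^*\ge s$;
- the JSOQ system has read only attempts that the competitor has read;
- $z\preceq y$.

Suppose that these statements hold before an event time $t$. Every service started by the competitor before $t$ was started no later by the JSOQ system. Hence, at each time up to $t$, the JSOQ system has completed at least as many services and accumulated no more idle time. In particular, it reads no attempt ahead of the competitor. Departures do not change $x$, $y$ or $z$.

*Attempts.* These are moves (M1) and (M2). The inequality $s^*\ge s$ could fail only if $s^*=s$ and the competitor's attempt succeeds. In that case both systems are idle and have completed exactly $s$ services, so their accumulated idle times are equal. No earlier attempt is then pending, and the JSOQ system reads the same attempt at time $t$. Before this attempt, $z=x$ and $|x|=|y|$. By assertion 3 of Lemma 2, it succeeds in the JSOQ system as well.

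*Arrivals.* Let $y'\ge y$ be the competitor's vector after the arrival. If the JSOQ system is idle, it starts a service. Then $s^*\ge s$ is preserved, $x$ is unchanged, and we have a move (M4).

Suppose that the JSOQ system is busy. If the competitor is idle, then $s^*>s$ before the arrival. Thus $s^*\ge s$ holds after the arrival, whether the competitor was idle or busy. The two systems have received equally many jobs, so $|x|+1\le|y'|$. This is again a move (M4).

The induction is complete, and both systems have the correct law for the reason given in Section 5.1. They have the same arrivals, and each departure occurs no later under JSOQ. Hence $Q^*(t)\le Q(t)$ for all $t$. ∎

### 5.3 Proof of Theorem 4.3

We use the standard method of propagating inequalities through the dynamic programming recursion [9]. A state is $(x,k)$, with $x\in\mathbb N_0^2$ and $0\le k\le b$. Let $Tx$ be $x$ with one job added to a shortest orbit. For functions $v$ that are symmetric in $x_1,x_2$, define
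$$\mathcal Av(x,k)=\begin{cases}v(x,k+1),&k<b,\\ v(Tx,b),&k=b,\end{cases}$$
$$\mathcal R_jv(x,k)=\begin{cases}v(x-e_j,k+1),&x_j>0,\ k<b,\\ v(x,k),&\text{otherwise},\end{cases}$$
$$\mathcal Dv(x,k)=\mu_kv(x,k-1)+(\mu_b-\mu_k)v(x,k).$$
Put $\mathcal R=\mathcal R_1+\mathcal R_2$. Let $\mathcal V$ be the convex cone of bounded symmetric functions with the following properties.

- **(P1)** $v$ is nondecreasing in $x_1$, $x_2$ and $k$.
- **(P2)** $v(x,k)\le v(y,k)$ whenever $|x|=|y|$ and $\max_jx_j\le\max_jy_j$.
- **(P3)** $\mathcal Rv\le2v$.

Property (P3) says that an extra attempt, by a randomly chosen orbit, does no harm on average.

**Lemma 5.** *The operators $\mathcal A$, $\mathcal R$ and $\mathcal D$ map $\mathcal V$ into itself.*

*Proof.* See Appendix C. ∎

Uniformize the system at rate $\Lambda=\lambda+2\alpha+\mu_b$. For bounded nondecreasing $g$, put
$$v_0(x,k)=g(|x|+k),\qquad v_{n+1}=\Lambda^{-1}(\lambda\mathcal A+\alpha\mathcal R+\mathcal D)v_n .$$
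Then $v_0\in\mathcal V$, so $v_n\in\mathcal V$ for all $n$. By (P2),
$$v_n(Tx,b)=\min_jv_n(x+e_j,b).$$
Hence $v_n$ is the least expected value of $g(Q)$ after $n$ events, and JSOQ attains it for every $n$. Conditioning on the event epochs in $[0,t]$ gives $\mathbb Eg(Q^*(t))\le\mathbb Eg(Q(t))$. ∎

### 5.4 Proof of Theorem 4.4

Let $H_\lambda(x,k)$ be the mean of $\int Q(t)\,dt$ until the system first empties, under JSOQ and from state $(x,k)$. Let $T_\lambda(x,k)$ be the mean time until it empties. The subscript $0$ refers to the system without arrivals. Put
$$x^{(n)}=(n,1,1,0,\dots,0),\qquad y^{(n)}=(n,2,0,\dots,0).$$
We first prove that
$$\Delta:=\lim_{n\to\infty}\frac{H_0(x^{(n)},b)-H_0(y^{(n)},b)}{n}>0 . \tag{5.2}$$

Write $h(n,k)=H_0(ne_1,k)$. For $k<b$, let $d_k(n)=h(n,k+1)-h(n,k)$ be the cost of one additional job in the station.

**Lemma 6.** *There are constants $\kappa,\gamma>0$ and $0<q_0<q_1<\dots<q_{b-1}$ such that*
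$$0\le d_k(n)\le\kappa(n+1),\qquad\lim_{n\to\infty}\frac{d_k(n)}n=\frac{q_k}\gamma .$$

*Proof.* See Appendix D. ∎

Here $\gamma$ is the throughput of the station when it is fed by one inexhaustible orbit. The $q_k$ are the implied costs of a loss system, familiar from telephone routing [10].

*Step 1: reduction to two admissions.* Start without arrivals from $(x^{(n)},b)$ or $(y^{(n)},b)$. Call the two jobs outside orbit 1 *tagged*. Let $(n_i,k_i)$ be the value of $(N_1,C)$ just before the $i$th admission of a tagged job.

The generator of the one-orbit system maps $h$ to $-(n+k)$. The only other transitions of $(N_1,C)$ are the tagged admissions. Dynkin's formula, on a finite state space, therefore shows that the cost from either initial state is
$$h(n,b)+\mathbb E\big[d_{k_1}(n_1)+d_{k_2}(n_2)\big]+\mathbb E\int_0^\infty\big(N_2(t)+N_3(t)\big)\,dt. \tag{5.3}$$
While a tagged job waits, the probability of a tagged admission within one time unit is bounded below. So the last term is bounded in $n$.

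Couple the system with one in which orbit 1 is inexhaustible. Almost surely, for all large $n$, the two agree until the second tagged admission. By Lemma 6 and dominated convergence, the middle term of (5.3), divided by $n$, tends to
$$\gamma^{-1}\,\mathbb E[q_{k_1}+q_{k_2}],$$
where the expectation refers to the inexhaustible system.

*Step 2: comparison of the two limits.* Delete the time during which the station is full. Between tagged admissions, the occupancy is then a birth-death chain $Z$ on $\{0,\dots,b-1\}$, with birth rate $\alpha$ and death rates $\mu_k$. It starts at $b-1$. Let $P_t$ be its semigroup.

The first tagged admission occurs after an independent exponential time with rate $\nu$, where $\nu=2\alpha$ for $x^{(n)}$ and $\nu=\alpha$ for $y^{(n)}$. It moves $Z$ from $k$ to $\min(k+1,b-1)$. In both cases, the second occurs after a further exponential time with rate $\alpha$. Hence $\mathbb E[q_{k_1}+q_{k_2}]=\Psi(\nu)$, where
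$$\Psi(\nu)=\int_0^\infty\nu e^{-\nu t}P_t\varphi(b-1)\,dt,$$
$$\varphi(k)=q_k+\int_0^\infty\alpha e^{-\alpha t}P_tq\big(\min(k+1,b-1)\big)\,dt .$$

Two copies of $Z$ that move independently until they meet, and together afterwards, remain ordered. With positive probability they have not met by time $t$. So $P_t$ preserves strictly increasing functions. Thus $\varphi$ and $P_t\varphi$ are strictly increasing, and
$$\frac d{dt}P_t\varphi(b-1)=\mu_{b-1}\big[P_t\varphi(b-2)-P_t\varphi(b-1)\big]<0 .$$
It follows that $\Psi$ is strictly increasing in $\nu$. Therefore
$$\Delta=\gamma^{-1}\big[\Psi(2\alpha)-\Psi(\alpha)\big]>0, \tag{5.4}$$
which proves (5.2). Fix $n$ such that $H_0(y^{(n)},b)<H_0(x^{(n)},b)$.

*Step 3: light traffic.* Let $V(x,k)=2^{2|x|+k}$ and $\eta=\min(\alpha,\mu)$. An arrival multiplies $V$ by at most 4. A departure or a successful attempt halves it, and in every nonempty state these occur at total rate at least $\eta$.

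For $\lambda\le\eta/12$, the drift of $V$ in nonempty states is therefore at most $(3\lambda-\eta/2)V\le-\eta V/4$. Since $V\ge\max(1,Q)$, Dynkin's formula gives
$$H_\lambda\le4V/\eta,\qquad T_\lambda\le4V/\eta. \tag{5.5}$$

Couple the system with the one without arrivals, up to the first arrival. That arrival precedes emptying with probability at most $\lambda T_0$. Just after it, $V$ is at most four times its initial value. Thus
$$|H_\lambda-H_0|\le16\lambda T_0V/\eta .$$
By regeneration, the long-run mean under JSOQ is
$$g_\lambda=\frac{H_\lambda(0,1)}{\lambda^{-1}+T_\lambda(0,1)},$$
and it tends to $0$ as $\lambda\to0$. All these estimates are uniform in $\lambda_0/\lambda$.

*Step 4: the improvement.* Consider a regeneration cycle, consisting of a busy period of the system and the following empty period. Under JSOQ, the integral of $Q(t)-g_\lambda$ over a cycle has mean zero.

Let $p_\lambda$ be the probability that the exception in Theorem 4.4 is invoked during a cycle. It is positive: smart arrivals can fill the station and bring all orbits to length $n$, after which alternating departures and attempts can produce $(n,1,0,\dots,0)$.

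At the exception, JSOQ would move to $x^{(n)}$, up to a permutation, whereas the modified policy moves to $y^{(n)}$. Both then follow JSOQ. Under the modified policy, the mean of the cycle integral is therefore
$$p_\lambda\Big\{H_\lambda(y^{(n)},b)-H_\lambda(x^{(n)},b)-g_\lambda\big[T_\lambda(y^{(n)},b)-T_\lambda(x^{(n)},b)\big]\Big\}.$$
By Step 3, the expression in braces tends to $H_0(y^{(n)},b)-H_0(x^{(n)},b)<0$ as $\lambda\to0$. The modified cycles have finite mean length and cost by (5.5). For small $\lambda$, the renewal reward theorem shows that their long-run mean is strictly less than $g_\lambda$. ∎

## 6 An explicit example

Let $b=2$. The station has either one server and one waiting place ($c=1$) or two servers ($c=2$). The coupling in Appendix D gives
$$(\alpha+\mu)q_0=\alpha q_1,\qquad(\alpha+c\mu)q_1=\alpha+\mu q_0 .$$
With $W=\alpha^2+c\alpha\mu+c\mu^2$, we obtain
$$q_1-q_0=\frac{\alpha\mu}W,\qquad\gamma=\frac{c\alpha\mu(\alpha+\mu)}W .$$
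Here $\varphi-q$ is constant. Starting from 1, the chain $Z$ is at 0 after an exponential time of rate $\nu$ with probability $\mu/(\nu+\alpha+\mu)$. So (5.4) becomes
$$\Delta=\frac{\alpha\mu}{c(\alpha+\mu)(2\alpha+\mu)(3\alpha+\mu)} .$$
For $\alpha=\mu=1$ and two servers, draining the system from $(n,1,1)$ costs $n/48+o(n)$ more than draining it from $(n,2,0)$.

The reason is as follows. Two jobs in separate orbits enter sooner after the station was last full. The first is then more likely to fill the station and block the long orbit, which delays about $n$ jobs. When $b=1$, every admitted job finds the station empty, and this effect disappears.

## 7 Conclusion and future work

For identical orbits with equal dedicated rates and a station that holds one job, JSOQ is optimal for every load and service time distribution. For larger exponential stations with smart traffic only, it is optimal at every load exactly when there are two orbits.

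Three questions remain open. We have proved non-optimality only in light traffic, and we do not know the full range of loads for which it holds. The case of two orbits, a larger station and dedicated traffic is not settled here. Finally, our couplings rely on symmetry, and they do not identify the optimal policy for unequal retrial or dedicated arrival rates.

## A Proof of Lemma 1

Put $a=\lambda/\alpha$ and $r=\lambda\mathbb ES$, so that $\rho<1$ is equivalent to $ra<K(1-r)$. Suppose that a departure leaves the orbit vector $x$, with $U$ nonempty orbits. The next service takes its job from a given nonempty orbit with probability $1/(a+U)$, and is otherwise started by a fresh arrival. The number of jobs then blocked has mean $r$ and finite variance. The chain is irreducible.

Assume $\rho<1$. Each blocked job joins an orbit whose conditional mean length is at most the current average length. Hence the one-step drifts of $\sum_jx_j^2$ and $|x|^2$ are at most
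$$2|x|\Big(\frac rK-\frac1{a+U}\Big)+O(1)\qquad\text{and}\qquad2|x|\Big(r-\frac U{a+U}\Big)+O(1),$$
respectively. The drift of $\sum_jx_j^2+\frac r{K(1-r)}|x|^2$ is therefore at most
$$-\frac{2|x|}{a+U}\Big(1-\frac{ra}{K(1-r)}\Big)+O(1).$$
Foster's criterion gives positive recurrence. Each step lasts at most $\lambda^{-1}+\mathbb ES$ on average, so $Q^*$ is regenerative with nonlattice cycles of finite mean. It therefore converges in distribution.

If $\rho\ge1$, the drift $r-U/(a+U)$ of $|x|$ is nonnegative everywhere and positive at $0$. An integrable increment of a stationary sequence has mean zero, so there is no stationary distribution. ∎

## B Proof of Lemma 2

We may assume that $z$ and $y$ are in decreasing order, so that $\sigma$ is the identity. For any vector $v$,
$$G_m(v)-G_{m+1}(v)=\#\{i:v_i>m\}.$$

Assertion 1 can fail at level $m$ only if $G_m(z)=G_m(y)$ and $z_j\ge m>y_j$. Then $m\ge1$, and
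$$G_{m-1}(z)\ge G_m(z)+j>G_m(y)+j-1\ge G_{m-1}(y),$$
which contradicts $z\preceq y$.

Assertion 2 can fail at level $m$ only if $G_m(z)=G_m(y)$ and $y_j>m\ge z_j$. Then
$$G_{m+1}(z)\ge G_m(z)-(j-1)>G_m(y)-j\ge G_{m+1}(y),$$
again a contradiction. The last argument with $m=0$ proves assertion 3. ∎

## C Proof of Lemma 5

Let $v\in\mathcal V$. All three operators preserve boundedness and symmetry.

**Property (P1).** For $\mathcal Dv$, monotonicity in $x$ is immediate, and
$$\mathcal Dv(x,k+1)-\mathcal Dv(x,k)=\mu_k\big[v(x,k)-v(x,k-1)\big]+(\mu_b-\mu_{k+1})\big[v(x,k+1)-v(x,k)\big]\ge0 .$$

For $\mathcal Av$, the only cases at the boundary are $v(x,b)\le v(Tx,b)$ and $v(Tx,b)\le v(T(x+e_j),b)$. The first is immediate. The second holds because $Tx\le T(x+e_j)$ after sorting.

For $\mathcal R_jv$, compare two states that differ by one job. If the attempt succeeds in both or in neither, (P1) applies directly. The remaining cases require $v(x,k)\le v(x,k+1)$ or $v(x-e_j,b)\le v(x,b)$, and both follow from (P1).

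**Property (P2).** It suffices to compare $x=(m-1,l+1)$ with $y=(m,l)$, where $m\ge l+2$. The claim for $\mathcal Dv$ is immediate. For $\mathcal Av$, note that $Tx$ and $Ty$ have equal sums, and the largest coordinate of $Tx$ is at most $m$, which is that of $Ty$.

For $\mathcal Rv$ we may assume $k<b$. Property (P2) of $v$ gives $\mathcal R_1v(x,k)\le\mathcal R_1v(y,k)$, and it gives the same for $\mathcal R_2$ if $l\ge1$. If $l=0$, we need
$$v((m-1,0),k+1)\le v((m,0),k).$$
This is (P3) at the state $((m,0),k)$.

**Property (P3).** Since $\mathcal R$ is a positive operator, $\mathcal R(\mathcal Rv)\le2\mathcal Rv$. For the other two operators we may assume $k<b$, because (P3) is an identity at $k=b$.

If $k+1<b$, then
$$\mathcal R\mathcal Av(x,k)=\mathcal Rv(x,k+1)\le2v(x,k+1)=2\mathcal Av(x,k).$$
If $k+1=b$ and $x_j>0$, then (P2) gives
$$\mathcal R_j\mathcal Av(x,k)=v(T(x-e_j),b)\le v(x,b)=\mathcal Av(x,k).$$
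For $x_j=0$ the two ends are equal. Summing over $j$ proves (P3) for $\mathcal Av$.

Finally, if $x_j>0$, then $\mu_{k+1}\ge\mu_k$ and (P1) give
$$\begin{aligned}\mathcal R_j\mathcal Dv(x,k)&=\mu_{k+1}v(x-e_j,k)+(\mu_b-\mu_{k+1})v(x-e_j,k+1)\\&\le\mu_k\mathcal R_jv(x,k-1)+(\mu_b-\mu_k)\mathcal R_jv(x,k).\end{aligned}$$
For $x_j=0$ the two ends are equal. Summing over $j$ and applying (P3) to $v$ yields $\mathcal R\mathcal Dv\le2\mathcal Dv$. ∎

## D Proof of Lemma 6

Let $f(n)=h(n,b)-h(n-1,b)$ for $n\ge1$. Serve the jobs in order of admission. The last job does not affect the others, so $f(n)$ is its mean time in the system.

Its mean time in the station is at most $b/\mu$. Its admission is the $n$th one in an initially full station fed by a Poisson stream of rate $\alpha$. The occupancies just after admissions form a finite irreducible Markov chain. The mean time to the next admission is a positive function of the state of this chain. Hence $f(n)/n\to1/\gamma$, where $\gamma>0$ is the long-run admission rate.

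Now couple two one-orbit systems started from $(n,k+1)$ and $(n,k)$, using the same attempts. When the lower occupancy is $j$, both lose a job at rate $\mu_j$, and the upper system alone loses one at rate $\mu_{j+1}-\mu_j$. The upper system has one extra job in the station until a time $\zeta$, at which one of two things happens.

- It alone loses a job, and the two systems merge.
- It is full while the lower system admits a job. The states become $(n',b)$ and $(n'-1,b)$ for some $1\le n'\le n$. Call this event $F$.

Therefore
$$d_k(n)=\mathbb E\zeta+\mathbb E[f(n');F].$$
In any unit time interval, the probability that the upper station empties before any attempt occurs is bounded below. So $\mathbb E\zeta$ is bounded in $n$, and $0\le d_k(n)\le\kappa(n+1)$ for some $\kappa$.

Let $q_k$ be the probability of $F$ when the orbit is inexhaustible. Only finitely many jobs are admitted up to time $\zeta$, almost surely. Dominated convergence gives $d_k(n)/n\to q_k/\gamma$.

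Clearly $q_{b-1}>0$. For $k<b-1$, the event $F$ requires the lower occupancy to reach $k+1$ before $\zeta$. This has positive probability. It has probability less than one, because consecutive departures can merge the systems first. By the strong Markov property, $0<q_k<q_{k+1}$. ∎
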